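\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mts}{\mathbf{T}}
\newcommand{\lp}{\mathbf{P}}
\newcommand{\lX}{\mathbf{X}}
\newcommand{\lU}{\mathbin{\mathbf{U}}}
\newcommand{\lR}{\mathbin{\mathbf{R}}}
\newcommand{\ap}{\mathsf{a}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\cp}[2]{\langle #1\rangle_{#2}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}

\title{\bf Statistically Model Checking Nested PCTL Specifications\\ at the Monte Carlo Rate for Almost All Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
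\maketitle

\begin{abstract}
Nested probability operators are a long-standing difficulty for the statistical model checking of Probabilistic Computation Tree Logic (PCTL). The standard procedure needs an indifference region around every threshold, and its cost is multiplied at each level of nesting. In this work, we show that for almost all thresholds, nesting costs only logarithmic factors and needs no indifference region. We give an algorithm whose error guarantee holds for all thresholds and all Markov decision processes (MDPs), with arbitrary state spaces. On every Markov chain, $n$ samples decide a bounded-time formula of nesting depth $d$ for all but an $O(n^{-1/2}\ln^{d-1}n)$ fraction of its threshold vectors, and we prove that this order is optimal for every $d$. The upper bound extends to MDPs with a higher power of the logarithm. For any particular thresholds, the cost is governed by an explicit condition number, for which we also prove a lower bound. Finally, we treat unbounded-time formulas by truncating both the formula and its negation.
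\end{abstract}

\section{Introduction}\label{sec:intro}

Probabilistic Computation Tree Logic (PCTL) allows one probability operator to be placed inside another~\cite{baier}. For example, one may require that, with probability above $0.9$, a robot only visits states from which it can return to its base with probability above $0.99$. When the system is available only as a simulator, such a specification has to be checked from samples, by \emph{statistical model checking} (SMC)~\cite{agha}.

Comparing a probability with a threshold becomes harder as the \emph{gap} $\Delta$ between them shrinks. It is therefore common to assume an \emph{indifference region}, i.e., a known lower bound on the gap~\cite{younes,sen}. Wang, Roohi, West, Viswanathan and Dullerud~\cite{wang} propose to check PCTL on Markov decision processes (MDPs) assuming only that the gap is nonzero, so that the algorithm must find out by itself when to stop. They treat non-nested formulas on finite MDPs, and refer to the recursive method of~\cite{sen} for nesting. This raises the question of what nesting costs when there is no indifference region.

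One approach to nested formulas is to estimate the transition probabilities, as is done for non-nested ones in~\cite{wang,ashok,kueffner}, but its cost grows with the number of states. The recursive approach~\cite{younes,sen}, also used recently for hyperproperties~\cite{ahmadian}, avoids this by testing the inner formula afresh at each sampled state. With indifference regions of width $\eta$, it uses roughly $\eta^{-2d}$ samples at nesting depth $d$, so $n$ samples resolve the thresholds only to about $n^{-1/(2d)}$. Moreover, in a large system one must expect some states to have inner probabilities inside any such region. Running each inner test until it is conclusive does not help, since the cost $\Delta^{-2}$ has infinite mean when $\Delta$ has a positive density at $0$.

Better rates are known in nested simulation. At depth two, Giles and Haji-Ali~\cite{gileshaji} combine multilevel Monte Carlo~\cite{giles} with adaptive inner sampling~\cite{broadie}. They reach accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\ln^2\varepsilon)$, assuming that the normalized inner gap has a bounded density near $0$. Minimax rates at depth two are given in~\cite{lee} under an indifference region and in~\cite{margin} under margin conditions. At arbitrary depth, multilevel methods are available when the expectations are linked by smooth or Lipschitz functions~\cite{syed,senhu}, including Bellman equations~\cite{beck}. However, a PCTL formula is discontinuous at every level, and a model checker cannot rely on regularity of an unknown system. To our knowledge, no rate with an exponent independent of the depth was known in this setting.

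In this work, we make no regularity assumption on the system, and ask instead for how many \emph{thresholds} a formula can be expensive, in the spirit of smoothed analysis~\cite{spielman}. The thresholds are never perturbed: our algorithm checks the given formula, and its error guarantee always holds. We prove the following.
\begin{itemize}
\item On every Markov chain, $n$ samples decide a bounded-time formula of depth $d$ for all threshold vectors outside a set of volume $O(n^{-1/2}\ln^{d-1}n)$ (Theorem~\ref{thm:generic}). This order is optimal for every $d$ (Theorem~\ref{thm:volume}). On MDPs, the upper bound holds with a higher power of $\ln n$. The constants do not depend on the state space or the transition probabilities.
\item On every MDP and for almost all inner thresholds, the expected cost is $\Delta^{-2}$ times a power of $\ln(1/\Delta)$, where $\Delta$ is the gap of the outermost operator alone (Theorem~\ref{thm:generic}).
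\item For particular thresholds, the cost is essentially at most the square of an explicit condition number (Theorem~\ref{thm:finite}). For nested ``next'' operators on Markov chains, a lower bound of the same form holds for every distribution of the gaps (Theorem~\ref{thm:kappa}).
\item Unbounded-time formulas whose paths are resolved at an exponential rate can be checked with the same exponent $1/2$ on Markov chains, and with a positive exponent on MDPs (Theorem~\ref{thm:infinite}).
\end{itemize}

The main tool is a class of estimators whose error is dominated by their own running cost. This property survives averaging, maximizing and thresholding. Since the cost is observable, it takes the place of the prior knowledge that an indifference region would supply. The square root of the cost then propagates linearly through the formula. As a result, the relevant average is that of $1/\Delta$ rather than $1/\Delta^2$, and over a random threshold it diverges only logarithmically.

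Section~\ref{sec:prelim} fixes the model and the problem. Section~\ref{sec:nested} develops the algorithms and their guarantees, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We write $\cp{x}{B}=\min\{x,B\}$, and $e_x$ for the point mass at $x$. For a probability kernel $Q$ and a function $f$, let $Qf(s)=\int f(z)\,Q(s,dz)$.

\subsection{Markov Decision Process}

\begin{definition}
A labeled MDP is a tuple $\mathcal M=(S,A,\mts,\mathrm{AP},L)$, where $S$ is a measurable space of states, $A$ is a finite set of actions, $\mts_a$ is a probability kernel on $S$ for each $a\in A$, $\mathrm{AP}$ is a finite set of atomic propositions, and $L:S\to2^{\mathrm{AP}}$ is a measurable labeling. It is a \emph{Markov chain} if $|A|=1$.
\end{definition}

We use the black-box model underlying the recursive approach. An algorithm starts with a handle to the initial state. One \emph{sample} consists of submitting an action $a$ and any handle it holds, say to the state $s$, and receiving a new handle to a state drawn from $\mts_a(s,\cdot)$. A handle reveals the labels of its state and nothing else. We write $\E_s$ for the expectation over a path $\sigma(0)=s,\sigma(1),\ldots$ generated with independent, uniformly random actions.

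\subsection{Probabilistic Computation Tree Logic}

\begin{definition}
State formulas and path formulas are given by
\[
\phi::=\ap\mid\neg\phi\mid\phi_1\land\phi_2\mid\lp^{\opt}_{\bowtie p}(\psi),\qquad
\psi::=\lX\phi_1\mid\phi_1\lU_T\phi_2\mid\phi_1\lR_T\phi_2,
\]
where $\ap\in\mathrm{AP}$, $\opt\in\{\max,\min\}$, ${\bowtie}\in\{<,\le,>,\ge\}$, $p\in[0,1]$ and $T\in\{1,2,\ldots,\infty\}$. A path $\sigma$ satisfies $\lX\phi_1$ if $\sigma(1)\models\phi_1$. It satisfies $\phi_1\lU_T\phi_2$ if $\phi_2$ holds at some finite time $i\le T$ and $\phi_1$ holds at all earlier times. The formula $\phi_1\lR_T\phi_2$ is the negation of $\neg\phi_1\lU_T\neg\phi_2$. For an \emph{operator} $\phi=\lp^{\opt}_{\bowtie p}(\psi)$, let $V_\phi(s)$ be the supremum or infimum over policies of the probability of $\psi$ from $s$. Then $s\models\phi$ iff $V_\phi(s)\bowtie p$, and the \emph{gap} is $\Delta_\phi(s)=|V_\phi(s)-p|$.
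\end{definition}

Let $[\phi]$ be the indicator function of $\phi$ on $S$. For $\lU_T$ with $T<\infty$, we have $V_\phi=V_T$, where
\begin{equation}\label{eq:bellman}
V_0=[\phi_2],\qquad V_{j+1}=\max\big\{[\phi_2],\ \min\{[\phi_1],\ \opt_{a}\mts_aV_j\}\big\}.
\end{equation}
For $\lR_T$, the displayed $\max$ and $\min$ are exchanged. For $\lX$, we set $T=1$, $V_0=[\phi_1]$ and $V_1=\opt_a\mts_aV_0$. For $T=\infty$, the value is the limit of the bounded-time values.

The arguments of an operator $\phi$ are Boolean combinations of atomic propositions and operators. We call these the \emph{components} of $\phi$, and denote their list by $C(\phi)$. An atomic proposition has depth $0$ and size $1$. An operator has depth one more than the largest depth of a component, and size $|\phi|=\sum_{\chi\in C(\phi)}|\chi|$. We assume that the formula to be checked is an operator, since the parts of a Boolean combination can be checked separately. Its \emph{threshold vector} $\theta$ has one coordinate $p$ for each occurrence of an operator.

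\begin{definition}
Fix $\delta\in(0,1/10]$. An algorithm is \emph{sound} if, for every MDP, initial state and formula, it returns a wrong truth value with probability at most $\delta$. It may also return ``unknown'' or run forever. It \emph{decides} an instance \emph{within $n$ samples} if, with probability at least $1-\delta$, it returns the correct truth value after at most $n$ samples.
\end{definition}

\section{Nested PCTL Specifications}\label{sec:nested}

We construct estimators for one time step in Section~\ref{sub:step}, and compare them with a threshold in Section~\ref{sub:test}. We assemble these for bounded-time formulas in Section~\ref{sub:finite}, average over the thresholds in Section~\ref{sub:generic}, and discuss $T=\infty$ in Section~\ref{sub:infinite}.

\subsection{Single Time Step}\label{sub:step}

Each procedure below keeps a \emph{meter}, which is a nondecreasing counter that is at all times at least the number of samples drawn. Unless stated otherwise, it adds up the samples that the procedure draws itself and the meters of its subroutines. Distinct calls use independent samples.

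\begin{definition}
An \emph{estimator} of a $[0,1]$-valued function $f$ takes a point $s$ and a \emph{level} $\ell\in\{0,1,\ldots\}$, and always halts with an output $Y\in[0,1]$ and a final meter value $M\ge1$. For an integer $h\ge1$, it is \emph{$h$-honest} if, for all $s$, $\ell$ and $B\ge1$,
\begin{equation}\label{eq:honest}
\E\cp{4^\ell(Y-f(s))^2}{B}\le h\,\E\cp{M}{B}.
\end{equation}
Its \emph{normalized cost} at scale $u\ge1$ is $\rho_\ell(s;u)=2^{-\ell}\,\E\cp{M}{u^2}$.
\end{definition}

An honest estimator may be inaccurate, but only if it is also expensive. The form of~\eqref{eq:honest} resembles the concave function inequalities for martingales~\cite{burkholder}. The cap $B$ matters because $\E\cp MB$ can be tested with a budget of order $B$, whereas $\E M$ may be dominated by rare events.

For independent nonnegative $M_1,\ldots,M_k$, we have
\begin{equation}\label{eq:sum}
\Big\langle\sum_i\E\cp{M_i}{B}\Big\rangle_B\le2\,\E\Big\langle\sum_iM_i\Big\rangle_B .
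\end{equation}
Indeed, let $x_i=\cp{M_i}{B}/B$. Then $\cp{\sum_ix_i}{1}\ge1-\prod_i(1-x_i)$, and the mean of the right-hand side is at least $1-\exp(-\sum_i\E x_i)\ge\frac12\cp{\sum_i\E x_i}{1}$.

\begin{lemma}\label{lem:combine}
Let $f_1,\ldots,f_k$ have $h$-honest estimators. Let $F$ be a $[0,1]$-valued function with $(F(y)-F(y'))^2\le\sum_i(y_i-y_i')^2$ whenever $y$ is a vector of possible outputs and $y'$ is the vector of true values. Run the $k$ estimators at the same level and apply $F$. This is a $2h$-honest estimator of $F(f_1,\ldots,f_k)$, and its normalized cost is at most the sum of theirs.
\end{lemma}

\begin{proof}
Since $\cp{\cdot}{B}$ is subadditive, the left-hand side of~\eqref{eq:honest} is at most $h\sum_i\E\cp{M_i}{B}$. It is also at most $B$, so~\eqref{eq:sum} gives honesty. The cost bound follows from subadditivity.
\end{proof}

Lemma~\ref{lem:combine} applies to any Boolean function of $\{0,1\}$-valued estimators of indicators. It also applies to a step of~\eqref{eq:bellman}, viewed as a function of the indicators of the components and the numbers $\mts_aV_j$. If some indicator is wrong, then the sum of squared errors is at least $1$; otherwise, the step is $1$-Lipschitz in the maximum norm.

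Next, we estimate an average $Qf(s)$ by the telescoping sum of multilevel Monte Carlo~\cite{giles}. At level $m$, for each $\ell=0,\ldots,m$ and $i=1,\ldots,2^{m-\ell}$, draw a point from $Q(s,\cdot)$. At this point, run the estimator of $f$ at levels $\ell$ and $\ell-1$, with outputs $Y_{\ell,i}$ and $Y'_{\ell,i}$. For $\ell=0$, omit the second call and set $Y'_{0,i}=0$. Return the projection onto $[0,1]$ of
\begin{equation}\label{eq:mlmc}
Z=\sum_{\ell=0}^m2^{\ell-m}\sum_{i=1}^{2^{m-\ell}}(Y_{\ell,i}-Y'_{\ell,i}).
\end{equation}
These sample sizes use no information about the system.

\begin{lemma}\label{lem:average}
Suppose that a draw from $Q$ takes $q$ samples, and that $f$ has an $h$-honest estimator with normalized cost $\rho^f$ and final meter value always at least $q$. Then~\eqref{eq:mlmc} gives an $18h$-honest estimator of $Qf$, with
\[
\rho_m(s;u)\le3\sum_{\ell\le m}\int\rho^f_\ell(z;u)\,Q(s,dz).
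\]
\end{lemma}

\begin{proof}
Fix $s$, $m$ and $B\ge1$. Let $c_\ell\ge1$ be the mean of $\cp MB$ for a level-$\ell$ call at a point drawn from $Q(s,\cdot)$, and let $\Sigma=\sum_{\ell\le m}2^{m-\ell}c_\ell$. There are at most $\frac32\,2^{m-\ell}$ calls at level $\ell$, and $\cp qB\le c_\ell$. So the total meter, capped at $B$, has mean at most $3\Sigma$. With $B=u^2$, this is the cost bound.

For honesty, replace the output $Y$ of each level-$\ell$ call at a point $z$ by $f(z)$ whenever $4^\ell(Y-f(z))^2>B$, and let $\tilde Z$ be the resulting value of~\eqref{eq:mlmc}. By~\eqref{eq:honest}, such a call is altered with probability at most $hc_\ell/B$, and its mean squared error after the replacement is at most $h4^{-\ell}c_\ell$. Thus $B\,\pr(\tilde Z\ne Z)\le\frac32h\Sigma$.

The mean of $\tilde Z$ telescopes, so its squared bias is at most $h4^{-m}c_m\le h4^{-m}\Sigma$. Its summands are independent, so
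\[
\operatorname{Var}\tilde Z\le\frac{2^{-m}}4+\sum_{\ell=1}^m2^{\ell-m}\cdot2h\,(4^{-\ell}c_\ell+4^{1-\ell}c_{\ell-1})\le\Big(\frac14+6h\Big)4^{-m}\Sigma .
\]
Hence $\E\cp{4^m(Z-Qf(s))^2}{B}\le\min\{9h\Sigma,B\}\le9h\cp{\Sigma}{B}$. The calls producing the $Y_{\ell,i}$ have independent meters, so~\eqref{eq:sum} gives the claim. The projection does not increase the error.
\end{proof}

\subsection{Single Probability Operator}\label{sub:test}

Given an $h$-honest estimator of $f$, we now decide whether $f(s)\bowtie p$. A \emph{probe} with level $m$ and budget $B$ runs $k=33h$ copies of the estimator at $s$ and level $m$. If the sum of their meters is about to exceed $B$, it stops and reports \emph{busy}. Otherwise, let $Y$ be the output of the first copy, and let $r=2^{-m}\sqrt B$. The probe reports \emph{above} if $Y-r>p$, \emph{below} if $Y+r<p$, and \emph{close} otherwise. The other $k-1$ copies serve only to confirm that the estimator is cheap, and hence accurate.

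Neither the right level nor the right budget is known in advance. Algorithm~\ref{alg:test} doubles the budget in every round, and raises the level whenever the budget was sufficient.

\begin{algorithm}[ht]
\caption{$\Test(\ell,b)$ for $f(s)\bowtie p$}\label{alg:test}
\begin{algorithmic}[1]
\Require An $h$-honest estimator of $f$, a state $s$, integers $\ell\ge0$ and $b\ge1$.
\State $m\gets0$.
\For{$t=0,\ldots,2\ell$}
\State Let $R_t=32(2\ell-t+b)$. Add $R_t2^t$ to the meter, in place of the meters of the probes.
\State Run $R_t$ probes with level $m$ and budget $2^t$, and take a most frequent report.
\State If it is \emph{above} or \emph{below}, return the corresponding truth value of $f(s)\bowtie p$.
\State If it is \emph{close}, set $m\gets m+1$.
\EndFor
\State Return ``unknown''.
\end{algorithmic}
\end{algorithm}

Let $\Delta=|f(s)-p|$. We call $u\ge1$ \emph{sufficient} at $s$ if
\begin{equation}\label{eq:sufficient}
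2^{12}\,h\,\sup_m\rho_m(s;u)\le\Delta u .
\end{equation}

\begin{lemma}\label{lem:test}
Algorithm~\ref{alg:test} has the following properties.
\begin{enumerate}
\item[(a)] Its meter is at most $128\,b\,4^\ell$, and it returns a wrong truth value with probability at most $2e^{-b}$.
\item[(b)] If some $u\le2^\ell$ is sufficient at $s$, it returns the correct truth value with probability at least $1-2e^{-b}$.
\item[(c)] With ``unknown'' read as $0$, $\Test(\ell,1)$ is an $8$-honest estimator, with level $\ell$, of the indicator of $f\bowtie p$. For all $v\ge1$, its normalized cost $\rho'$ satisfies $\sum_\ell\rho'_\ell(s;v)\le2^{11}v$, and $\sum_\ell\rho'_\ell(s;v)\le2^{11}u$ if $u$ is sufficient at $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix any $u\ge1$, and let $K=16k\sup_m\rho_m(s;u)\ge1$. Call a probe \emph{bad} if it is not busy and $|Y-f(s)|>r$, or if it is busy although $K2^m\le B\le u^2$.

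Let $x=\E\cp MB/B$ for one copy. By~\eqref{eq:honest}, $\pr(|Y-f(s)|>r)\le hx$. Since $e^{-y}\le1-\cp y1/2$ for $y\ge0$, the other $k-1$ meters sum to at most $B$ with probability at most $e\,(\E e^{-M/B})^{k-1}\le e^{1-(k-1)x/2}$. By independence, the first kind of bad probe has probability at most
\[
hx\,e^{1-(k-1)x/2}\le\frac{2h}{k-1}\le\frac1{16}.
\]
By Markov's inequality, the second kind has probability at most $kx\le k2^m\rho_m(s;u)/B\le1/16$.

Say that round $t$ \emph{fails} if at least $R_t/4$ of its probes are bad. By Hoeffding's inequality, given the past, this has probability at most $e^{-R_t/32}=e^{-(2\ell-t+b)}$. So some round fails with probability at most $2e^{-b}$. There are four possible reports, so in a round that does not fail, the selected report is made by some probe that is not bad. In particular, \emph{above} and \emph{below} are then correct. As $\sum_tR_t2^t\le32(2+2b)4^\ell$, this proves (a).

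Now let $u$ be sufficient, and put $\lambda=2^{t-m}$. We claim that, as long as no round has failed,
\begin{equation}\label{eq:invariant}
\lambda<2K,\qquad 2^m<16K/\Delta^2,\qquad\text{and hence}\qquad2^t<32K^2/\Delta^2\le u^2 .
\end{equation}
The last inequality follows from~\eqref{eq:sufficient}, since $\sqrt{32}\cdot16\cdot33<2^{12}$. The claim holds at $t=m=0$. A \emph{busy} round keeps $m$ and doubles $\lambda$, and since $2^t\le u^2$, it occurs only if $\lambda<K$. A \emph{close} round keeps $\lambda$ and doubles $2^m$, and it occurs only if $\Delta^2\le4r^2=4\lambda2^{-m}$. Both preserve~\eqref{eq:invariant}. If $u\le2^\ell$, then~\eqref{eq:invariant} cannot hold with $t=2\ell+1$, so the loop is not exhausted. This proves (b).

For (c), let $b=1$, so that round $t$ fails with conditional probability at most $2^{t-1}4^{-\ell}$. Let $\pi_t$ be the probability that round $t$ is executed, and $M'$ the final meter value. A wrong output requires a failed round or the execution of round $2\ell$. Its probability is therefore at most
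\[
\sum_t\pi_t2^{t-1}4^{-\ell}+\pi_{2\ell}\le2\cdot4^{-\ell}\sum_t\pi_t2^t\le4^{-\ell}\,\E M'/16 .
\]
So the left-hand side of~\eqref{eq:honest} is at most $\cp{B4^{-\ell}}{1}\,\E M'/16$. Since $M'\le128\cdot4^\ell$, we have $\cp{M'}{B}\ge\cp{B4^{-\ell}}{1}M'/128$, and $8$-honesty follows.

The same bound on $M'$ gives $\sum_\ell\rho'_\ell(s;v)\le\sum_\ell\min\{128\cdot2^\ell,v^22^{-\ell}\}\le4\sqrt{128}\,v$. If $u$ is sufficient, then by~\eqref{eq:invariant}, a round with $2^t>u^2$ is reached only after a round with $2^t\le u^2$ has failed. Hence, summing over $t\le2\ell$ with $2^t\le u^2$,
\[
\E M'\le\sum_t\big(R_t2^t+128\cdot4^\ell\cdot2^{t-1}4^{-\ell}\big)\le96\sum_t(2\ell-t+1)2^t .
\]
Finally, $\sum_{\ell\ge t/2}2^{-\ell}(2\ell-t+1)\le6\cdot2^{-t/2}$, so $\sum_\ell\rho'_\ell(s;v)\le576\sum_{2^t\le u^2}2^{t/2}\le2^{11}u$.
\end{proof}

\subsection{Finite Time Horizon}\label{sub:finite}

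Suppose that all time bounds are finite. For an operator $\phi$ with time bound $T$, let $I_\phi=\{1\}$ if its path formula is a ``next'', and $I_\phi=\{0,\ldots,T\}$ otherwise. Let
\[
\Gamma_T(u)=\begin{cases}1,&\text{if }|A|=1,\\[2pt] \big(300\,|A|\,(1+3\ln(u)/T)\big)^T,&\text{otherwise,}\end{cases}
\]
which is nondecreasing in $u$ and $T$.

\begin{definition}\label{def:kappa}
The \emph{condition number} of an atomic proposition is $\kappa_\ap(s)=1$. For an operator $\phi$, let
\begin{equation}\label{eq:kappa}
W_\phi(s;u)=\E_s\sum_{t\in I_\phi}\sum_{\chi\in C(\phi)}\cp{\kappa_\chi(\sigma(t))}{u},\qquad
\kappa_\phi(s)=\min\big\{u\ge1:\ \Gamma_T(u)\,W_\phi(s;u)\le c\,\Delta_\phi(s)\,u\big\},
\end{equation}
where $\min\emptyset=\infty$, and $c=2^{-33}$ unless stated otherwise.
\end{definition}

The minimum exists by continuity in $u$. Roughly, $\kappa_\phi$ is the mean condition number of the components divided by the gap, and the cap $u$ limits the effect of rare, badly conditioned states. If all gaps are positive, then $\kappa_\phi$ is finite on every finite MDP, and, by dominated convergence, on every Markov chain. The algorithms never compute it.

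\begin{lemma}\label{lem:induction}
For every operator $\phi$, there is an estimator of $V_\phi$, depending only on $\phi$ and $A$, that is $h$-honest for a known $h$, and for which $\kappa_\phi(s)$ is sufficient at $s$ whenever it is finite.
\end{lemma}

\begin{proof}
We use induction on the depth. The indicator of each component $\chi$ has a $\{0,1\}$-valued $8$-honest estimator with
\begin{equation}\label{eq:component}
\sum_\ell\rho^\chi_\ell(s;u)\le2^{11}\cp{\kappa_\chi(s)}{u}\qquad\text{for all $s$ and $u\ge1$}.
\end{equation}
For an atomic proposition, read the label and set the meter to $1$. For an operator, use the induction hypothesis and Lemma~\ref{lem:test}(c).

Suppose $|A|=1$. The truth of the path formula on $\sigma(0),\ldots,\sigma(T)$ is a Boolean function of the values $[\chi](\sigma(t))$ with $t\in I_\phi$. By Lemma~\ref{lem:combine}, it has a $16$-honest estimator, whose final meter value is at least $|I_\phi|\ge T$. Apply Lemma~\ref{lem:average}, with $Q(s,\cdot)$ the law of the path. This gives $h=288$ and, by~\eqref{eq:component}, $\sup_m\rho_m(s;u)\le3\cdot2^{11}W_\phi(s;u)$. As $2^{12}\cdot288\cdot3\cdot2^{11}\le2^{33}$, the inequality in~\eqref{eq:kappa} implies~\eqref{eq:sufficient}.

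Suppose $|A|>1$. Follow~\eqref{eq:bellman}, using Lemma~\ref{lem:average} for each $\mts_aV_j$ and Lemma~\ref{lem:combine} for the rest. The resulting estimator of $V_j$ is $16\cdot36^j$-honest. For $z\in(0,1)$, let $N_j(s)=\sum_\ell z^\ell\rho^{V_j}_\ell(s;u)$ and $w(s)=2^{11}\sum_\chi\cp{\kappa_\chi(s)}{u}$. The two lemmas give
\[
N_0\le w,\qquad N_{j+1}\le w+\frac3{1-z}\sum_a\mts_aN_j ,
\]
where the term $w$ in the second inequality is absent for ``next''. Thus $N_T(s)\le2^{11}(3|A|/(1-z))^T\,W_\phi(s;u)$.

Take $u=\kappa_\phi(s)$, which exceeds $1$ since $W_\phi\ge1$. Put $\Lambda=2\log_2u\le3\ln u$ and $z=\Lambda/(\Lambda+T)$. For $m\le\Lambda$, we have $\rho_m\le z^{-m}N_T\le e^TN_T$, and for $m>\Lambda$, we have $\rho_m\le2^{-m}u^2\le1$. Therefore
\[
2^{12}h\sup_m\rho_m(s;u)\le2^{27}\big(108\,e\,|A|(1+\Lambda/T)\big)^TW_\phi(s;u)\le2^{27}\,\Gamma_T(u)W_\phi(s;u)\le\Delta_\phi(s)u. \qedhere
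\]
\end{proof}

Write $\Test_\phi$ for Algorithm~\ref{alg:test} applied to this estimator, and let $b_\ell=\lceil\ln(8\ell^3/\delta)\rceil$. Running it at increasing levels yields Algorithm~\ref{alg:finite} and Theorem~\ref{thm:finite}.

\begin{algorithm}[ht]
\caption{SMC of $s\models\phi$ for a nested bounded-time formula}\label{alg:finite}
\begin{algorithmic}[1]
\Require A simulator, a state $s$, a formula $\phi$, a parameter $\delta$.
\For{$\ell=1,2,\ldots$}
\State Run $\Test_\phi(\ell,b_\ell)$ at $s$, and return its answer unless it is ``unknown''.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
Algorithm~\ref{alg:finite} is sound. If $\kappa=\kappa_\phi(s)$ is finite, it terminates with probability $1$ and decides $s\models\phi$ within
\[
O\big(\kappa^2\,(\ln(1/\delta)+\ln\ln(e\kappa))\big)
\]
samples. The same bound holds for its expected number of samples, and the constant is universal.
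\end{theorem}

\begin{proof}
Soundness follows from Lemma~\ref{lem:test}(a), as $\sum_\ell2e^{-b_\ell}\le\sum_\ell\delta/(4\ell^3)<\delta$. Let $\ell_0=\lceil\log_2\kappa\rceil$. By Lemmas~\ref{lem:test}(b) and~\ref{lem:induction} and the same union bound, the correct answer is returned by iteration $\ell_0$ with probability at least $1-\delta$. This takes $O(b_{\ell_0}4^{\ell_0})$ samples. Each iteration $\ell\ge\ell_0$ returns ``unknown'' with probability at most $1/40$. So the later iterations cost at most $\sum_{i\ge1}40^{-i}\cdot128\,b_{\ell_0+i}4^{\ell_0+i}=O(b_{\ell_0}4^{\ell_0})$ in expectation.
\end{proof}

\begin{remark}
The iterated logarithm is unavoidable without an indifference region, even for a single coin~\cite{farrell}. In particular, re-examining a Hoeffding interval of fixed confidence after every sample, as in~\cite{wang}, does not control the error at the stopping time. We do not use the error bounds of that paper.
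\end{remark}

\subsection{Generic Thresholds}\label{sub:generic}

We now fix the MDP and everything in $\phi$ except its thresholds. Let $\phi$ have depth $d$ and largest time bound $T$. Let $\pr_\theta$ be a distribution under which the thresholds are independent, with densities at most $1/\tau$. Thus $\pr_\theta$ may be the volume on the unit cube, with $\tau=1$, or the uniform distribution on a box of side $\tau$ around nominal thresholds. Define
\[
G(u)=\frac{2(T+1)\Gamma_T(u)}{c\,\tau},\qquad
q_T(u)=\frac{|\phi|\,G(u)^d(1+\ln u)^{d-1}}u,\qquad
D=\begin{cases}d-1,&\text{if }|A|=1,\\ dT+d-1,&\text{otherwise,}\end{cases}
\]
so that $q_T(u)=O(u^{-1}\ln^Du)$. The key observation is that the threshold of an operator is independent of everything inside it. So a small gap cannot systematically coincide with badly conditioned components.

\begin{theorem}\label{thm:generic}
For every MDP and every state $s$, the following hold.
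\begin{enumerate}
\item[(a)] $\pr_\theta(\kappa_\phi(s)>u)\le q_T(u)$ for all $u\ge1$.
\item[(b)] For each $n\ge2$, one sound algorithm, the same for all MDPs, decides $s\models\phi$ within $n$ samples for all $\theta$ outside a set of $\pr_\theta$-measure
\[
O\big(n^{-1/2}\ln^Dn\big).
\]
The constant depends only on $|\phi|,d,T,|A|,\tau$ and $\delta$. Algorithm~\ref{alg:finite} achieves this for all large $n$ simultaneously, up to a factor $O(\sqrt{\ln\ln n})$.
\item[(c)] For almost every choice of the inner thresholds, and uniformly in the outermost threshold, the expected number of samples of Algorithm~\ref{alg:finite} is at most $\Delta^{-2}\ln^{2D+o(1)}(1/\Delta)$ as $\Delta=\Delta_\phi(s)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By induction, all functions in~\eqref{eq:bellman} and~\eqref{eq:kappa} are jointly measurable in the state and $\theta$.

(a) We show by induction on $d$ both (a) and
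\begin{equation}\label{eq:mean}
\E_\theta\cp{\kappa_\phi(s)}{u}\le|\phi|\big(G(u)(1+\ln u)\big)^d\qquad\text{for all }s\text{ and }u\ge1 .
\end{equation}
For $d=0$, \eqref{eq:mean} is trivial. Let $d\ge1$. The law of the path in~\eqref{eq:kappa} does not depend on $\theta$. So Fubini's theorem and~\eqref{eq:mean} for the components give
\begin{equation}\label{eq:meanW}
\E_\theta W_\phi(s;u)\le(T+1)\,|\phi|\big(G(u)(1+\ln u)\big)^{d-1}.
\end{equation}
Condition on the inner thresholds, which determine $V_\phi(s)$ and $W_\phi(s;u)$. If $\kappa_\phi(s)>u$, then the outermost threshold lies within $\Gamma_T(u)W_\phi(s;u)/(cu)$ of $V_\phi(s)$. This has conditional probability at most $2\Gamma_T(u)W_\phi(s;u)/(c\tau u)$, and~\eqref{eq:meanW} gives (a). Since $v\,q_T(v)$ is nondecreasing and at least $1$,
\[
\E_\theta\cp{\kappa_\phi(s)}{u}\le1+\int_1^uq_T(v)\,dv\le u\,q_T(u)(1+\ln u),
\]
which is~\eqref{eq:mean}.

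(b) We may assume that $n$ is large. Run $\Test_\phi(\ell,b)$ once, with $b=\lceil\ln(2/\delta)\rceil$ and the largest $\ell$ such that $128\,b\,4^\ell\le n$. By Lemmas~\ref{lem:test} and~\ref{lem:induction}, this is sound and decides every instance with $\kappa_\phi(s)\le2^\ell$. As $2^\ell=\Theta(\sqrt n)$, the bound follows from (a). For Algorithm~\ref{alg:finite}, use Theorem~\ref{thm:finite} and (a) with $u=\Theta(\sqrt{n/\ln\ln n})$.

(c) The function $F(u)=\Gamma_T(u)W_\phi(s;u)$ is nondecreasing and does not involve the outermost threshold. By~\eqref{eq:meanW}, $\E_\theta F(u)=O((1+\ln u)^D)$. Hence
\[
\Xi=\sum_{j\ge0}(j+1)^{-2}\,2^{-jD}F(\exp 2^j)
\]
has finite mean, and is finite almost everywhere. Taking $j=\lceil\log_2\ln u\rceil$ gives $F(u)\le\Xi\,(2\ln u)^D(2+\log_2\ln u)^2$ for $u\ge e$. By~\eqref{eq:kappa}, $\kappa_\phi(s)\le\Delta^{-1}\ln^{D+o(1)}(1/\Delta)$, and Theorem~\ref{thm:finite} applies.
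\end{proof}

\subsection{Infinite Time Horizon}\label{sub:infinite}

For unbounded-time formulas, we adopt the idea of~\cite{wang} of checking truncations of a formula and of its negation side by side.

Rewrite $\phi$ and $\neg\phi$ as formulas $\Phi_+$ and $\Phi_-$ in \emph{positive form}, where $\lor$ is allowed, only atomic propositions are negated, and all comparisons are $>$ or $\ge$. This uses identities such as $\lp^{\max}_{\le p}(\psi)\equiv\lp^{\min}_{\ge1-p}(\neg\psi)$ and the duality of $\lU$ and $\lR$. For a positive formula $\Phi$, obtain $\Phi^H$ by replacing, at every level,
\[
\phi_1\lU_\infty\phi_2\ \text{ by }\ \phi_1\lU_H\phi_2,\qquad\text{and}\qquad\phi_1\lR_\infty\phi_2\ \text{ by }\ \phi_2\lU_H(\phi_1\land\phi_2).
\]
The two copies of $\phi_2$ share their components, so the size, depth and number of thresholds are unchanged. By monotonicity, $\Phi^H$ implies $\Phi$.

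Call a path \emph{pending at $H$} for $\phi_1\lU_\infty\phi_2$ if $\phi_1\land\neg\phi_2$ holds at times $0,\ldots,H$, and for $\phi_1\lR_\infty\phi_2$ if $\neg\phi_1\land\phi_2$ does. Negating a path formula does not change this event. Let $\varepsilon_H$ be the supremum of its probability over the unbounded path formulas in $\phi$, the thresholds in the support of $\pr_\theta$, the states and the policies. Algorithm~\ref{alg:infinite} does not know $\varepsilon_H$.

\begin{algorithm}[ht]
\caption{SMC of $s\models\phi$ for a nested formula with unbounded time}\label{alg:infinite}
\begin{algorithmic}[1]
\Require A simulator, a state $s$, a formula $\phi$, a parameter $\delta$.
\For{$\ell=1,2,\ldots$}
\For{$H=2,4,\ldots,2^\ell$}
\State If $\Test_{\Phi_+^H}(\ell,b_\ell)$ returns true at $s$, return true.
\State If $\Test_{\Phi_-^H}(\ell,b_\ell)$ returns true at $s$, return false.
\EndFor
\EndFor
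\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:infinite}
Algorithm~\ref{alg:infinite} is sound. If $\varepsilon_H\to0$, then for $\pr_\theta$-almost every $\theta$, it terminates with probability $1$. If $\varepsilon_H\le C_0e^{-H/H_0}$ for some constants $C_0,H_0$, then it decides $s\models\phi$ within $n$ samples for all $\theta$ outside a set of $\pr_\theta$-measure $O(n^{-1/2}\ln^{O(d)}n)$ on Markov chains, and $O(n^{-\alpha})$ on MDPs, where $\alpha=\alpha(d,|A|,H_0)>0$.
\end{theorem}

\begin{proof}
Iteration $\ell$ makes $2\ell$ calls, and $\sum_\ell2\ell\cdot2e^{-b_\ell}<\delta$. Since $\Phi^H_\pm$ implies $\Phi_\pm$, the algorithm is sound.

Let $\Phi$ be $\Phi_+$ or $\Phi_-$. Its thresholds $\vartheta_1,\ldots,\vartheta_\nu$ have the form $p$ or $1-p$, so they are again independent with densities at most $1/\tau$. We allow real thresholds in the following argument. Truncating one path formula lowers its probability by at most $\varepsilon_H$ under every policy. By induction and monotonicity, $\Phi$ with thresholds $\vartheta$ therefore implies $\Phi^H$ with every threshold lowered by $\varepsilon_H$.

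Suppose that $s$ satisfies $\Phi$ but not $\Phi^H$. Lower the thresholds of $\Phi^H$ by $\varepsilon_H$, one at a time. Its truth value changes at some step $i$. Given the other coordinates, monotonicity confines $\vartheta_i$ to an interval of length $\varepsilon_H$. So this event has measure at most $\nu\varepsilon_H/\tau$.

Let $H\le2^\ell$ be a power of two exceeding all finite time bounds in $\phi$. By Theorem~\ref{thm:generic}(a), outside a set of measure
\begin{equation}\label{eq:infinite}
2\nu\varepsilon_H/\tau+2q_H(2^\ell),
\end{equation}
one of $\Phi^H_\pm$ holds at $s$ and has condition number at most $2^\ell$. For such $\theta$, Lemma~\ref{lem:test}(b) shows that the algorithm decides by iteration $\ell$, i.e., within $O(\ell\,b_\ell4^\ell)$ samples. It also terminates with probability $1$, as each later iteration stops with probability at least $39/40$. If $\varepsilon_H\to0$, then~\eqref{eq:infinite} can be made arbitrarily small by choosing first $H$ and then $\ell$.

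For the rates, let $\ell$ be large. On Markov chains, choose $H\in[H_0\ell,2H_0\ell]$, which makes~\eqref{eq:infinite} $O(\ell^{2d-1}2^{-\ell})$. On MDPs, fix $\eta>0$ with $(300|A|(1+3/\eta))^\eta\le2^{1/(2d)}$, and choose $H\in[\eta\ell/2,\eta\ell]$. Then $\Gamma_H(2^\ell)^d\le2^{\ell/2}$, so both terms of~\eqref{eq:infinite} decay exponentially in $\ell$.
\end{proof}

\begin{remark}
Some assumption is needed to check unbounded-time properties of a black box~\cite{daca}. On MDPs, the exponential dependence of $\Gamma_T$ on $T$ and the loss of the exponent $1/2$ in Theorem~\ref{thm:infinite} are also unavoidable, by the usual tree example~\cite{kearns}. Let two actions navigate a binary tree of depth $H$, and let each step end in a recognizable failure state with probability $1-\gamma$. A goal hidden at one leaf raises the maximal reachability probability from $0$ to $\gamma^H$, but takes order $2^H$ samples to find. Here $\gamma$ may be arbitrarily close to $1$.
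\end{remark}

\section{Lower Bounds}\label{sec:lower}

The lower bounds already hold for finite Markov chains and the formulas
\begin{equation}\label{eq:tower}
\phi_0=\ap,\qquad\phi_k=\lp_{>p_k}(\lX\phi_{k-1}),\quad k=1,\ldots,d.
\end{equation}
We first give a criterion for two states to be hard to tell apart, and then apply it to fixed and to generic thresholds.

\subsection{Indistinguishable States}

A \emph{layered chain} is a finite Markov chain with layers $S_0,\ldots,S_d$, in which the states of $S_k$ move to $S_{k-1}$ for $k\ge1$. The layer $S_0=\{\top,\bot\}$ consists of two absorbing states, and $\ap$ holds only at $\top$.

\begin{definition}\label{def:close}
Two states of $S_0$ are \emph{$r$-close} if they are equal or $r\ge1$. For $k\ge1$, two states $s^+,s^-\in S_k$ are \emph{$r$-close} if there is a finitely supported random triple $(x^+,x^-,\beta)$ such that $\beta\in(0,1]$, the states $x^+,x^-\in S_{k-1}$ are $(r/\beta)$-close, and
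\[
\mts(s^\pm,\cdot)=\E\Big[\frac{1+\beta}2\,e_{x^\pm}+\frac{1-\beta}2\,e_{x^\mp}\Big].
\]
\end{definition}

By induction, every state is $0$-close to itself, and closeness is preserved when $r$ increases. The next proof views the samples as a broadcast process on a tree~\cite{evans}. It uses the known principle that conditioning cannot strengthen the dependence along a path of the tree~\cite{berger}; we prove the form that we need.

\begin{lemma}\label{lem:close}
Let $s^+,s^-$ be $(1/u)$-close, with $u\ge1$. Suppose that an adaptive algorithm, started from either state, draws at most $n$ samples and identifies that state with probability at least $1-\delta$. Then $n\ge(u^2-1)\ln\frac1{4\delta}$.
\end{lemma}

\begin{proof}
We realize the simulator as follows. Each handle has a public record $(x^+,x^-,r)$, where $x^+,x^-$ are $r$-close, and a hidden sign $\omega\in\{\pm1\}$. It stands for the state $x^\omega$. The initial handle has the record $(s^+,s^-,1/u)$ and a uniform sign $\omega_*$. When a handle outside $S_0$ is submitted, draw a triple $(y^+,y^-,\beta)$ as in Definition~\ref{def:close} for its record, independently of all signs. The new handle gets the record $(y^+,y^-,r/\beta)$, and inherits the sign with probability $(1+\beta)/2$. This produces the correct transition law. Samples from $S_0$ carry no information and can be ignored.

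Given the records, a label is informative only at a handle in $S_0$ with $y^+\ne y^-$, where it reveals the sign. The last entry of such a record is at least $1$. Hence the product of the $\beta$'s along the path from the initial handle to this one is at most $1/u$.

The algorithm's choices depend only on public data, in which we include its random bits. So, given the public data, the signs on the current tree of handles have a law proportional to $\prod_{\text{edges}}(1+\beta\omega\omega')$, restricted to the revealed values. Adding a handle does not change the conditional law of $\omega_*$, unless its sign is then revealed.

Consider the moment just before a sign $\omega_0$ is revealed, and sum out the subtrees hanging off the path from $\omega_*$ to $\omega_0$. The signs on the path then form a Markov chain, in which each adjacent pair has a law $P_{\omega\omega'}=(1+\beta\omega\omega')v(\omega)v'(\omega')$ with $v,v'\ge0$. If some sign on the path is deterministic, then $\omega_*$ and $\omega_0$ are independent.

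Otherwise, $\sqrt{P_{++}P_{--}}=(1+\beta)\zeta$ and $\sqrt{P_{+-}P_{-+}}=(1-\beta)\zeta$ for some $\zeta>0$. By the Cauchy--Schwarz inequality, the product of the two row sums of $P$ is at least $(2\zeta)^2$, and so is the product of the two column sums. The correlation coefficient of the pair is therefore nonnegative and at most
\[
\frac{P_{++}P_{--}-P_{+-}P_{-+}}{4\zeta^2}=\beta .
\]
Conditional expectations given a sign are affine in that sign. So correlations multiply along the path, and $|\operatorname{Corr}(\omega_*,\omega_0)|\le1/u$. For the same reason, revealing $\omega_0$ multiplies the conditional variance of $\omega_*$, on average, by $1-\operatorname{Corr}(\omega_*,\omega_0)^2\ge1-u^{-2}$.

After $n$ samples, the expected conditional variance of $\omega_*$ is thus at least $(1-u^{-2})^n$. It is at most the mean squared error of the algorithm's guess, which is at most $4\delta$. The claim follows from $-\ln(1-u^{-2})\le1/(u^2-1)$ for $u>1$, and is trivial for $u=1$.
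\end{proof}

\subsection{Fixed Thresholds}

We show that every chain has a hard counterpart with exactly the same gaps along its paths, and hence with the same condition numbers.

\begin{theorem}\label{thm:kappa}
Let $p_1=\cdots=p_d=1/2$ in~\eqref{eq:tower}. Let $\mathcal M$ be any finite Markov chain in which all gaps are positive, and let $\kappa$ be the condition number of $\phi_d$ at a state $s$, computed with $c=2$. There is a layered chain with states $s^+\models\phi_d$ and $s^-\not\models\phi_d$ such that:
\begin{enumerate}
\item[(a)] from either state, the sequence $\Delta_{\phi_d}(\sigma(0)),\ldots,\Delta_{\phi_1}(\sigma(d-1))$ has the same law as from $s$ in $\mathcal M$, and the condition number is the same as at $s$, for every $c$;
\item[(b)] a sound algorithm that decides $\phi_d$ at either state within $n$ samples has $n\ge(\kappa^2-1)\ln\frac1{4\delta}$.
\end{enumerate}
\end{theorem}

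\begin{proof}
Write $\kappa_k$ and $\Delta_k$ for the condition number, with $c=2$, and the gap of $\phi_k$ in $\mathcal M$. The continuous function $W_{\phi_k}(x;u)/u$ equals $1\ge2\Delta_k(x)$ at $u=1$, and tends to $0$. So it equals $2\Delta_k(x)$ at $u=\kappa_k(x)$. In other words,
\[
\beta_k(x,y)=\min\{1,\kappa_{k-1}(y)/\kappa_k(x)\}\qquad\text{satisfies}\qquad\sum_y\mts(x,y)\beta_k(x,y)=2\Delta_k(x).
\]
Let $S_k$ consist of the triples $(k,x,\omega)$, where $x$ is a state of $\mathcal M$ and $\omega$ is a sign. Identify $(0,x,+)$ with $\top$ and $(0,x,-)$ with $\bot$. From $(k,x,\omega)$, draw $y\sim\mts(x,\cdot)$ and move to $(k-1,y,\omega')$, where $\omega'=\omega$ with probability $(1+\beta_k(x,y))/2$. Let $s^\pm=(d,s,\pm)$.

We have $\pr(\omega'=+)=1/2+\omega\Delta_k(x)$. By induction, $(k,x,\omega)$ satisfies $\phi_k$ iff $\omega=+$, and its gap is $\Delta_k(x)$. The middle coordinate evolves as $\mathcal M$, which gives (a). Also by induction, the states $(k,x,\pm)$ are $(1/\kappa_k(x))$-close, since $\beta_k(x,y)/\kappa_{k-1}(y)\le1/\kappa_k(x)$.

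A sound algorithm that decides at one of $s^\pm$ identifies the initial state with error at most $\delta$: guess that state iff its truth value is returned within $n$ samples. So (b) follows from Lemma~\ref{lem:close}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:kappa} shows that an exceptional set of thresholds must be allowed in Theorem~\ref{thm:generic}. For the two-state chain that keeps its label with probability $1/2+\Delta$, we get $\kappa=(2\Delta)^{-d}$, which matches the cost of the classical recursion.

Nor is it enough to impose a margin condition, as used at depth two, on each level separately. Let an initial state enter this chain with probability $4\Delta$, at its labeled state three times out of four. Otherwise, let it move to $\top$ or $\bot$ with equal probability. The outermost gap is $\Delta$, and for every $\eta$, each inner gap is at most $\eta$ with probability at most $4\eta$. Nevertheless, $\kappa\ge2(2\Delta)^{1-d}$.
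\end{remark}

\subsection{Generic Thresholds}

To match Theorem~\ref{thm:generic}, we need a single chain that is hard for many thresholds at once. We build it from perturbations of one distribution per layer. Let $\pi$ be a distribution on $S_k$. An \emph{$r$-direction} for $\pi$ is a signed measure
\[
\mu=\sum_iw_i\beta_i\,(e_{x_i^+}-e_{x_i^-}),\qquad\text{with}\qquad\sum_iw_i\,(e_{x_i^+}+e_{x_i^-})\le\pi,
\]
where the sum is finite, $w_i\ge0$, $\beta_i\in(0,1]$, and $x_i^+,x_i^-$ are $(r/\beta_i)$-close. It has total mass $0$ and satisfies $|\mu|\le\pi$.

\begin{lemma}\label{lem:direction}
Let $\mu$ be an $r$-direction for $\pi$, and let $t\in(0,1]$. If $s^+,s^-\in S_{k+1}$ satisfy $\mts(s^\pm,\cdot)\ge\pi/2$ and $\mts(s^+,\cdot)-\mts(s^-,\cdot)=t\mu$, then they are $tr$-close.
\end{lemma}

\begin{proof}
Take the triple $(x_i^+,x_i^-,t\beta_i)$ with probability $w_i$. The measure
\[
\tfrac12\big(\mts(s^+,\cdot)+\mts(s^-,\cdot)\big)-\tfrac12\sum_iw_i(e_{x_i^+}+e_{x_i^-})
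\]
is nonnegative and has mass $1-\sum_iw_i$. Assign its mass at $x$ to the triple $(x,x,1)$.
\end{proof}

\begin{theorem}\label{thm:volume}
For every $d\ge1$, there is $c_d>0$ such that the following holds for all large $n$. There are a finite Markov chain, a state $s$, and a set of threshold vectors in $[0,1]^d$ of volume at least
\[
c_d\,n^{-1/2}\ln^{d-1}n,
\]
for none of which a sound algorithm can decide $s\models\phi_d$ within $n$ samples.
\end{theorem}

\begin{proof}
Fix an integer $N\ge e^{12}$, and let $\gamma_k=\frac12(\frac1{12}\ln N)^k\ge\frac12$. For $k=0,\ldots,d-1$, we construct a layer $S_k$, a distribution $\pi_k$ on it, an integer $u_k$, and, for each $\theta\in[0,1)^k$, a $(1/u_k)$-direction $\mu_\theta$ for $\pi_k$, such that
\begin{equation}\label{eq:gain}
\int\mu_\theta(\Sat_\theta)\,d\theta\ge\gamma_k/u_k .
\end{equation}
Here $\Sat_\theta\subseteq S_k$ is the set of states that satisfy $\phi_k$ with thresholds $\theta$. The map $\theta\mapsto\mu_\theta$ will be measurable with finitely many values. For $k=0$, let $\pi_0$ be uniform, $u_0=1$, and $\mu=(e_\top-e_\bot)/2$. Suppose that the construction has reached $k$.

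\emph{Step 1: few directions suffice.} Let $g=4(k+1)u_k$, and split $[0,1)^k$ into $J=g^k$ half-open cubes of side $1/g$. In cube $j$, choose $\theta_j$ at which the integrand of~\eqref{eq:gain} is at least its average over the cube, and put $\mu_j=\mu_{\theta_j}$. For $\theta$ in cube $j$, let $a(\theta)=\mu_j(\Sat_\theta)$.

For each $x\in S_k$, the set $\{\theta:x\in\Sat_\theta\}$ is downward closed. So its indicator is nonconstant on at most one cube of each diagonal in direction $(1,\ldots,1)$, and these cubes have total volume at most $k/g$. Since $|\mu_j|\le\pi_k$,
\begin{equation}\label{eq:slope}
\int a(\theta)\,d\theta\ge\frac{\gamma_k}{u_k}-\frac kg\ge\frac{\gamma_k}{2u_k}.
\end{equation}

\emph{Step 2: the next layer.} Let $\eta=1/(6NJ)$ and $u_{k+1}=u_k/\eta$. Let $S_{k+1}=\{1,\ldots,3N\}^J$, let $\pi_{k+1}$ be uniform on it, and set
\[
\mts(\xi,\cdot)=\pi_k+\eta\sum_{j=1}^J\xi_j\mu_j\qquad(\xi\in S_{k+1}).
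\]
This is a probability distribution and is at least $\pi_k/2$, because $\eta\sum_j\xi_j\le1/2$.

\emph{Step 3: the next directions.} Fix $(\theta,p)\in[0,1)^{k+1}$, with $\theta$ in cube $j$. Partition $S_{k+1}$ into the $(3N)^{J-1}$ lines on which only $\xi_j$ varies. On each line, $\mts(\xi,\Sat_\theta)$ is an affine function $V(\xi_j)$ with slope $\eta\,a(\theta)$. Call the line \emph{cut} if $V(z)\le p<V(z+1)$ for an integer $z$ with $N\le z<2N$; this $z$ is unique.

On each cut line and for $i=1,\ldots,N$, pair the state $x^+$ at $\xi_j=z+i$ with the state $x^-$ at $\xi_j=z+1-i$. Give this pair the weight $w=(3N)^{-J}$ and $\beta=1/(2i-1)$. The pairs are disjoint, and by Lemma~\ref{lem:direction}, $x^+$ and $x^-$ are $((2i-1)/u_{k+1})$-close. So they define a $(1/u_{k+1})$-direction $\mu_{(\theta,p)}$ for $\pi_{k+1}$.

In each pair, $x^+$ satisfies $\phi_{k+1}$ and $x^-$ does not. So each cut line contributes $(3N)^{-J}\sum_i1/(2i-1)\ge(3N)^{-J}\ln(N)/2$ to $\mu_{(\theta,p)}(\Sat_{(\theta,p)})$. Each line is cut for a set of $p$ of length $N\eta\max\{a(\theta),0\}$. By~\eqref{eq:slope},
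\[
\iint\mu_{(\theta,p)}(\Sat_{(\theta,p)})\,dp\,d\theta\ \ge\ \frac1{3N}\cdot\frac{\ln N}2\cdot N\eta\cdot\frac{\gamma_k}{2u_k}=\frac{\gamma_{k+1}}{u_{k+1}},
\]
which completes the induction.

\emph{Step 4: the initial state.} Since $u_{k+1}=6N(4k+4)^ku_k^{k+1}$, the number $u=u_{d-1}$ is bounded by a polynomial in $N$ that depends only on $d$. So there is $\alpha_d>0$ such that $N=\lfloor n^{\alpha_d}\rfloor$ gives $u\le\sqrt n$ for all large $n$. Let $t=u/(2\sqrt n)\le1/2$, and let the initial state $s\in S_d$ have the transition law $\pi=\pi_{d-1}$. This chain does not depend on the thresholds.

For $\theta\in[0,1)^{d-1}$, consider an alternative initial state $s'$ with the transition law $\pi+t\mu_\theta$. By Lemma~\ref{lem:direction}, $s'$ and $s$ are $(1/(2\sqrt n))$-close. If
\[
\pi(\Sat_\theta)\le p_d<\pi(\Sat_\theta)+t\mu_\theta(\Sat_\theta),
\]
then $s'\models\phi_d$ and $s\not\models\phi_d$. A sound algorithm that decides at $s$ within $n$ samples would identify the initial state with error at most $\delta\le1/10$. Lemma~\ref{lem:close} would then give $n\ge(4n-1)\ln(5/2)$, which is false. By~\eqref{eq:gain}, these vectors $(\theta,p_d)$ have volume at least
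\[
\frac{t\,\gamma_{d-1}}u=\frac1{4\sqrt n}\Big(\frac{\ln N}{12}\Big)^{d-1}\ge c_d\,n^{-1/2}\ln^{d-1}n. \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a statistical model checking method for nested PCTL that needs no indifference region and no bound on the state space. By Theorems~\ref{thm:generic} and~\ref{thm:volume}, for bounded-time formulas of depth $d$ on Markov chains, the worst-case volume of thresholds left undecided by $n$ samples has the exact order $n^{-1/2}\ln^{d-1}n$. Each level of nesting thus costs one logarithm. The exponent $1/2$ persists on MDPs, and the method extends to unbounded time. We have not determined the optimal power of the logarithm on MDPs. The constants, which grow exponentially with the depth, were chosen for ease of proof and are too large for direct use; reducing them is the main step toward an implementation.

\begin{thebibliography}{99}

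\bibitem{baier} C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{agha} G.~Agha and K.~Palmskog, ``A survey of statistical model checking,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~28, no.~1, 2018.

\bibitem{younes} H.~L.~S. Younes and R.~G. Simmons, ``Statistical probabilistic model checking with a focus on time-bounded properties,'' \emph{Information and Computation}, vol.~204, no.~9, 2006.

\bibitem{sen} K.~Sen, M.~Viswanathan, and G.~Agha, ``On statistical model checking of stochastic systems,'' in \emph{Computer Aided Verification}, 2005.

\bibitem{wang} Y.~Wang, N.~Roohi, M.~West, M.~Viswanathan, and G.~E. Dullerud, ``Statistically model checking PCTL specifications on Markov decision processes via reinforcement learning,'' arXiv:2004.00273, 2020.

\bibitem{ashok} P.~Ashok, J.~K\v{r}et\'{\i}nsk\'y, and M.~Weininger, ``PAC statistical model checking for Markov decision processes and stochastic games,'' in \emph{Computer Aided Verification}, 2019.

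\bibitem{kueffner} K.~Kueffner, T.~Meggendorfer, M.~Weininger, and P.~Wienh\"oft, ``Anytime-valid data-driven verification for MDPs,'' arXiv:2606.25797, 2026.

\bibitem{ahmadian} A.~M. Ahmadian and H.~Torfah, ``Statistical verification of quantitative hyperproperties: Beyond Boolean quantification,'' arXiv:2608.03694, 2026.

\bibitem{gileshaji} M.~B. Giles and A.-L. Haji-Ali, ``Multilevel nested simulation for efficient risk estimation,'' \emph{SIAM/ASA J. Uncertainty Quantification}, vol.~7, no.~2, 2019.

\bibitem{giles} M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol.~56, no.~3, 2008.

\bibitem{broadie} M.~Broadie, Y.~Du, and C.~C. Moallemi, ``Efficient risk estimation via nested sequential simulation,'' \emph{Management Science}, vol.~57, no.~6, 2011.

\bibitem{lee} J.~C.~H. Lee and P.~Valiant, ``Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2021.

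\bibitem{margin} ``Adaptive sampling and minimax inference for quantum link fidelity across sessions,'' preprint, arXiv:2612.41514.

\bibitem{syed} Y.~Syed and G.~Wang, ``Optimal randomized multilevel Monte Carlo for repeatedly nested expectations,'' in \emph{International Conference on Machine Learning}, 2023.

\bibitem{senhu} B.~\c{S}en, Y.~Hu, and D.~Kuhn, ``Multistage conditional compositional optimization,'' arXiv:2604.14075, 2026.

\bibitem{beck} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv preprint, 2023.

\bibitem{spielman} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{Journal of the ACM}, vol.~51, no.~3, 2004.

\bibitem{burkholder} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Annals of Probability}, vol.~1, no.~1, 1973.

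\bibitem{farrell} R.~H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Annals of Mathematical Statistics}, vol.~35, no.~1, 1964.

\bibitem{daca} P.~Daca, T.~A. Henzinger, J.~K\v{r}et\'{\i}nsk\'y, and T.~Petrov, ``Faster statistical model checking for unbounded temporal properties,'' \emph{ACM Trans. Comput. Logic}, vol.~18, no.~2, 2017.

\bibitem{kearns} M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol.~49, 2002.

\bibitem{evans} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman, ``Broadcasting on trees and the Ising model,'' \emph{Annals of Applied Probability}, vol.~10, no.~2, 2000.

\bibitem{berger} N.~Berger, C.~Kenyon, E.~Mossel, and Y.~Peres, ``Glauber dynamics on trees and hyperbolic graphs,'' \emph{Probability Theory and Related Fields}, vol.~131, 2005.

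\end{thebibliography}

\end{document}
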